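# Reinforced random processes observed on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the learning performed by the reinforced processes of Muliere, Secchi and Walker survives when transition times are rounded up to integers. For atomless parameters and an irreducible embedded chain, the rounded path still determines the semi-Markov kernel. However, no updating rule retains the uniform rate $n^{-1/2}$. For a renewal process whose holding time law, on a fixed interval $[1,B]$ with $B\ge4$, mixes a law on the integers with a uniformly bounded density, the minimax rate for the $r$th moment, $r\ge 2$, is $n^{-1/(r+1)}$ up to logarithms. For $r=2$ it is exactly $n^{-1/3}$, also over all laws on the interval. For a two state process with uniformly bounded densities on $[1,B]$, the minimax rate for the distribution functions is $1/\log n$ up to a factor $\log\log n$. A Pólya urn shows that the rate $n^{-1/2}$ can fail even when the reinforced process itself generates the data.

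*Keywords:* Reinforced renewal processes; Mixture of semi-Markov processes; Count data; Panel data; Minimax lower bounds

## 1. Introduction

Reinforcement by means of a continuum of Pólya urns was proposed by Muliere et al. (2003) as a way of learning a semi-Markov process while it unfolds. Their basic object is a reinforced renewal process, whose holding times are exchangeable with the beta-Stacy prior of Walker and Muliere (1997). Each holding time reinforces the urns, and so must be known exactly. In the Dirichlet case the predictive distribution after $n$ transitions is within $O(1/n)$ of the empirical one. Its error is therefore $O(n^{-1/2})$, whatever the true law.

The purpose of this paper is to find how far such learning can be extended to a process inspected only at times $1,2,\dots$, as happens when failures are counted weekly or a patient is seen at regular visits. Rounding errors do not accumulate, and we show that, for atomless parameters and an irreducible chain, nothing is lost in the limit. Our main results are lower bounds on the speed of learning, valid for every updating rule.

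We work with holding times in a fixed interval $[1,B]$, $B\geq 4$. When their law mixes integer values with a bounded density, the second, third, fourth, … moments have minimax rates $n^{-1/3},n^{-1/4},n^{-1/5},\dots$, up to logarithms. The proof constructs two laws with different $r$th moments whose rounded processes are almost indistinguishable from any $r-1$ observations. For the two state example of Muliere et al., with bounded densities, the rate for the distribution functions is $1/\log n$ up to a factor $\log\log n$.

We know of no earlier minimax bounds for this observation scheme. Guédon and Cocozza-Thivent (2003) give likelihood methods for renewal counts, and Kang and Lagakos (2007) for semi-Markov panel data. Duval (2013) estimates the jump law of a renewal reward process as the mesh tends to zero. Barbu et al. (2019) obtain posterior rates from exact observations. Arfè et al. (2021) reinforce integer holding times, for which there is no rounding error.

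Several of our ideas have precedents. The recovery of a step distribution from perturbed partial sums goes back to Bártfai (1966), and the approximate uniformity of rounding errors is used for diffusions by Delattre and Jacod (1997). Logarithmic rates caused by smooth noise are familiar in deconvolution (Carroll and Hall, 1988). Abraham et al. (2023) quantify the difficulty of learning a two state hidden Markov chain close to independence.

Section 2 describes the observations and proves identification. Section 3 develops a hidden Markov representation, from which Section 4 derives the rates. Section 5 treats a Pólya urn and lists what remains open.

## 2. A reinforced process observed on a grid

Let $\{X_t\}$ be the process of Muliere et al. (2003, Section 4) on a finite set $\mathscr L$, with parameters $(\alpha^i,\beta^i)$, embedded chain $\{L_n\}$ and transition times $0=T_0<T_1<\cdots$. Write $\tau_n=T_n-T_{n-1}$. By their Theorems 2 and 7, the process is semi-Markov given a random kernel $Q$, and the holding time law $G_i$ of state $i$ is beta-Stacy with parameters $(\alpha^i,\beta^i)$. Let $p_{ij}$ be the transition probabilities of $Q$, and $G_{ij}$ the law of a holding time in $i$ followed by a move to $j$. With one state we obtain the reinforced renewal process. In the *two state process*, states 0 and 1 alternate, starting from 0.

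We observe $L_n$ and $Z_n=\lceil T_n\rceil$. For a renewal process this amounts to observing the counts at integer times. For the two state process with holding times at least 1, it amounts to observing $X_1,X_2,\dots$. Call $Y_n=Z_n-Z_{n-1}$ the *output* and $x_n=Z_n-T_n\in[0,1)$ the *phase*. Then $x_0=0$ and

$$Y_n=\lceil \tau_n-x_{n-1}\rceil,\qquad x_n=x_{n-1}+Y_n-\tau_n. \tag{1}$$

Throughout, $U,U',U_0,U_1,\dots$ are independent uniform variables on $[0,1)$, independent of the holding times.

**Theorem 1.** *Let every $\alpha^i$ be atomless. Almost surely on the event that $(p_{ij})$ is irreducible, $Q$ is a function of the sequence $\{(L_n,Z_n)\}$.*

**Proof.** The locations $t$ and sizes $v$ of the hazard jumps of $G_i$ form a Poisson process with intensity $v^{-1}(1-v)^{\beta^i(t)-1}\,dv\,\alpha^i(dt)$ (Walker and Muliere, 1997). Hence $G_i$ has infinitely many atoms, no two at rational distance. Fix such a $Q$. Some transition $i_0\to j_0$ carries at least two of these atoms, so its characteristic function satisfies

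$$|\hat G_{i_0j_0}(2\pi k)|<1\quad\text{for all integers }k\ne0. \tag{2}$$

The pair $(L_n,x_n)$ is a Feller chain on $\mathscr L\times\mathbb R/\mathbb Z$. By (2) and irreducibility, the matrix $(p_{ij}\hat G_{ij}(2\pi k))$ has spectral radius less than 1 for $k\neq0$. The chain therefore has a unique invariant law, under which the phase is uniform and independent of the state. For a Feller chain on a compact space with a unique invariant law, the empirical measures converge weakly to that law, almost surely from any starting point (Breiman, 1960).

Fix $z>0$ and a possible path $w$ of $\ell$ transitions, with duration $S_w$. Consider $e^{-z(Z_{n+\ell}-Z_n)}$ times the indicator that the chain follows $w$ from step $n$. Its conditional mean given the past is a bounded function of $(L_n,x_n)$, monotone in $x_n$. Apply the martingale strong law along each residue class modulo $\ell$. It follows that the average of $e^{-z(Z_{n+\ell}-Z_n)}$ over the occurrences of $w$ converges to

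$$A_w=E e^{-z\lceil S_w-U\rceil}=E[e^{-zS_w}g(S_w)],$$

where $g(s)=Ee^{-z(\lceil s-U\rceil-s)}$ is positive, continuous and of period 1.

Now let $w$ end in $i$ and use $i_0\to j_0$ more and more often. Let $w'$ be $w$ followed by $j$. Tilting by $e^{-zS_w}$ preserves (2) and the independence of the steps. Under the tilted law, $S_w$ modulo 1 therefore tends to the uniform law, and the same holds for $w'$. Thus $A_{w'}/A_w\to\int e^{-zt}G_{ij}(dt)$. Rational values of $z$ determine $G_{ij}$, and transition frequencies determine $p_{ij}$. □

To measure the speed of learning, fix $B\ge4$ and $M\ge1$ and consider three classes of holding time laws:

- $\mathscr A$ contains all laws on $[1,B]$;
- $\mathscr D$ contains those with a density bounded by $M$;
- $\mathscr H$ contains the mixtures $(1-p)H+p\nu$, where $0\le p\le1$, $\nu\in\mathscr D$, and $H\in\mathscr A$ is concentrated on the integers.

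The last class describes, for instance, a component which either fails or is replaced after a whole number of periods. Below, $c$ and $C$ denote positive constants which do not depend on $n$ or on the unknown laws.

## 3. The phase representation

Let $\Gamma$ be either $[0,1)$ or $\{0,1/2\}$, and let $\Pi g$ be the mean of $g$ under the uniform law on $\Gamma$. Let $\nu$ be a law on $[1,4]\cap(\mathbb Z+\Gamma)$. By (1), a holding time drawn from $\nu$ produces an output $m\in\{1,2,3,4\}$ and moves the phase according to the kernel

$$P_mg(x)=\int g(x+m-t)\,I[0\le x+m-t<1]\,\nu(dt).$$

Call $\nu$ *regenerative* if $P_2,P_3\ge\frac3{10}\Pi$. In that case set

$$R_m=\tfrac52\left(P_m-\tfrac3{10}I[m\in\{2,3\}]\,\Pi\right),\qquad R=R_1+\dots+R_4.$$

This splits a step in the manner of Nummelin (1978). With probability $3/5$ it is a *reset*: the output is 2 or 3 by a fair coin, and the new phase is uniform, independently of everything else. With probability $2/5$ it is a *residual step*, governed by the kernels $R_m$.

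Two regenerative laws are *$(r,J)$-matched* if they give the same value to $\Pi W1$ for every product $W$ of at most $J$ factors from $\{R,R_1,\dots,R_4\}$, fewer than $r$ of which carry a subscript. Equivalently, among $J$ residual steps started from a uniform phase, any $r-1$ or fewer outputs have the same joint law. Since $\Pi R=\Pi$ and $R1=1$,

$$\text{regenerative laws with the same values }\Pi P_m1\text{ are }(2,\infty)\text{-matched}. \tag{3}$$

The next lemma produces matched laws of every order. The perturbation leaves a trace near phase 0, and that trace needs $J$ steps to cross the unit interval.

**Lemma 2.** *Let $r,J\ge1$. Let $h$ vanish outside $[0,1/J]$, satisfy $|h|\le1/30$, and be orthogonal to all polynomials of degree less than $r$. Then the laws $\nu^\pm$ with densities*

$$\tfrac13\pm h(t-1),\qquad 1<t<4, \tag{4}$$

*are regenerative and $(r,J)$-matched. For the same products $W$, the value $W1(0)$ is also independent of the sign.*

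**Proof.** Define

$$Vg(x)=\int_0^xg(y)\,dy,\quad Dg(x)=\int_0^xh(x-y)g(y)\,dy,\quad D'g(x)=\int_x^1h(1+x-y)g(y)\,dy.$$

Then

$$P_1=\tfrac13V\pm D,\quad P_2=\tfrac13\Pi\pm D',\quad P_3=\tfrac13\Pi,\quad P_4=\tfrac13(\Pi-V).$$

Both laws are therefore regenerative, and $R=\Pi\pm\frac52(D+D')$.

Let $\mathscr W(s,e)$ be the space of continuous functions on $[0,\infty)$ which vanish at 0 and outside $[0,s]$, and are orthogonal to polynomials of degree less than $e$. We claim that if $W$ has $j\le J$ factors, $i<r$ of them subscripted, then

$$W1=q+w^\pm,\qquad w^\pm\in\mathscr W(j/J,\,r-i), \tag{5}$$

where $q$ is a polynomial of degree at most $i$ which does not depend on the sign. Since $\Pi w^\pm=w^\pm(0)=0$, the claim proves the lemma.

The claim holds for the empty product. Assume it for some $j<J$, and consider the action of one more factor on each term.

For $w=w^\pm$ we have $\Pi w=0$. Also $D'w=0$, because $w$ vanishes beyond $1-1/J$. Furthermore

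$$Dw\in\mathscr W((j+1)/J,\,r),\qquad Vw\in\mathscr W(j/J,\,r-i-1),$$

the latter by integration by parts.

For a polynomial $q$ of degree $d<r$, the function $Dq$ is a linear combination of $Vh,\dots,V^{d+1}h$. It thus lies in $\mathscr W(1/J,r-d-1)$. Since $\int h(t)q(1+x-t)\,dt=0$, we also have $D'q=-D[q(1+\cdot)]$. So $D'q$ lies in the same space, while

$$(D+D')q=D[q-q(1+\cdot)]\in\mathscr W(1/J,\,r-d),$$

because taking the difference lowers the degree.

Consequently a factor $R$ preserves (5) with the same $i$, and a factor $R_m$ preserves it with $i+1$, provided $i+1<r$. The new polynomial is a combination of $\Pi q$ and $Vq$ which does not involve the sign. □

We now hide the steps drawn from $\nu^\pm$ among integer holding times. Write $\Delta_n$ for the total variation distance between the two laws of $(Z_1,\dots,Z_n)$ under comparison.

**Lemma 3.** *Let $\nu^\pm$ be $(r,J)$-matched, with $J\le\infty$, and let $H$ be a law on $\{1,2,3,4\}$ with all masses at least $1/8$. If $1/n\le p\le1/480$, the renewal processes with holding time laws $(1-p)H+p\nu^\pm$ satisfy*

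$$\Delta_n\le\frac4{np}+C\Big\{p+np\big[(240p)^r+(2/5)^J\big]\Big\}^{1/2},$$

*where $C$ is an absolute constant.*

**Proof.** Independently, each step is a reset with probability $3p/5$, residual with probability $2p/5$, and otherwise *idle*. An idle step draws its output from $H$ and leaves the phase unchanged.

Reveal the times of the resets. They cut the other outputs into independent segments, all but the first starting from a uniform phase. A segment has length $\ell\ge0$ with probability $(3p/5)\rho^\ell$, where $\rho=1-3p/5$. Given its length, each of its steps is residual with probability $2p/(5\rho)\le p$.

Consider a segment with uniform initial phase, and let $\mathcal E$ be the event that it has at most $J$ residual steps. Given $\ell$, let $f^\pm$ be the density, with respect to $H^{\otimes\ell}$, of the law of its outputs restricted to $\mathcal E$.

Take an orthonormal basis $1,e_1,e_2,e_3$ of $L^2(H)$, so that $|e_i|\le\sqrt8$, and expand $f^\pm$ in the product basis. The coefficient of a basis element $e$ is $E[e(Y);\mathcal E]$. Suppose that $e$ has $j$ nonconstant factors, and condition on the types of the steps. The conditional mean vanishes unless all these $j$ steps are residual. Hence the coefficient is at most $(\sqrt8p)^j$ in absolute value. If $j<r$, it is the same for both signs, by matching. Parseval's identity gives

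$$\|f^+-f^-\|_2^2\le4\sum_{j\ge r}\binom\ell j(24p^2)^j.$$

The possibility that all steps are idle gives $f^\pm\ge((1-p)/\rho)^\ell$.

Put $\gamma=\rho^2/(1-p)$, and note that $\gamma\le1-p/10$ and $\sum_\ell\binom\ell j\gamma^\ell\le(1-\gamma)^{-j-1}$. The squared Hellinger distance $\int(\sqrt{dP^+}-\sqrt{dP^-})^2$ between the two laws of the segment is thus at most

$$\frac{3p}5\sum_{\ell\ge0}\gamma^\ell\sum_{j\ge r}\binom\ell j(24p^2)^j+2P(\mathcal E^c)\le12(240p)^r+2(2/5)^J.$$

For the first segment, the same computation with $r=1$ and $J=\infty$ requires no matching and gives $Cp$.

Squared Hellinger distance is subadditive over products, and its square root bounds total variation. Finally, by Chebyshev's inequality, the first $n$ steps contain more than $np$ resets with probability at most $4/(np)$. □

The remaining two lemmas serve for the upper bounds.

**Lemma 4.** *Let $\tau_1,\dots,\tau_\ell$ be independent, with laws in $\mathscr H$ having the same weight $p$. From any initial phase, the law of $x_\ell$ is within $\varepsilon(\ell)=Ce^{-cp\ell}$ of the uniform law in total variation. If $x_0=U$, and*

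$$\eta=Y_1+\dots+Y_\ell,\qquad\zeta=\tau_1+\dots+\tau_\ell+U'-U,$$

*then $|E\eta^j-E\zeta^j|\le(B\ell+2)^j\varepsilon(\ell-j)$ for $j\le\ell$.*

**Proof.** Modulo 1, a law in $\mathscr D$ has density at most $M\lceil B\rceil$. Its Fourier coefficients at nonzero frequencies are therefore at most $1-c$ in modulus. By Parseval's identity, a sum of $k$ such variables is within $C(1-c)^k$ of uniform modulo 1. Averaging over the binomial number of such steps proves the first assertion.

By (1), $\eta=\sum\tau_i+x_\ell-U$. Each monomial in the expansion of $\eta^j$ involves at most $j$ holding times. Given these and $U$, the other holding times make $x_\ell$ uniform to within $\varepsilon(\ell-j)$. Replace $x_\ell$ by $U'$ in each monomial and add the errors. □

**Lemma 5.** *Consider a renewal process with holding time law in $\mathscr A$ and variance $\sigma^2$. For $\ell\le n$ and $b=1,\dots,N=\lfloor n/\ell\rfloor$, put $\eta_b=Z_{b\ell}-Z_{(b-1)\ell}$ and $d_b=x_{b\ell}-x_{(b-1)\ell}$. Let $v_\ell=(N\ell)^{-1}\sum_b(\eta_b-\bar\eta)^2$. Then*

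$$\Big\|v_\ell-\sigma^2-\frac1{N\ell}\sum_bd_b^2\Big\|_2\le C\sqrt{\ell/n}.$$

**Proof.** Let $\xi_b$ be the centred sum of the holding times in block $b$, and let $S_b=\xi_1+\dots+\xi_b$. Then

$$N\ell\, v_\ell=\sum\xi_b^2+\sum d_b^2+2\sum\xi_bd_b-(S_N+x_{N\ell})^2/N.$$

In $L^2$, the first sum differs from $N\ell\sigma^2$ by $O(\ell\sqrt N)$, and the last term is $O(\ell)$. It suffices to show that $\sum\xi_bd_b$ is $O(\sqrt n)$.

We use a forward and a backward martingale, in the spirit of Lyons and Zheng (1988). The terms $\xi_bx_{(b-1)\ell}$ are martingale differences. By exchangeability, $E[\xi_b\mid S_b,S_{b+1},\dots]=S_b/b$, and $x_{b\ell}$ is a function of $S_b$. So the terms $(\xi_b-S_b/b)x_{b\ell}$ are reverse martingale differences. Both sums have norm $O(\sqrt{N\ell})$. What remains has norm at most $\sum_b\|S_b/b\|_2=O(\sqrt{N\ell})$. □

## 4. Rates of learning

In this section the holding times are independent with fixed unknown laws, and infima are over all functions of $Z_1,\dots,Z_n$. The lower bounds thus apply to the predictions of any reinforcement scheme based on these data.

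We use the two point inequality, which follows from the triangle inequality. If two parameter values are at distance $\delta$ and $\Delta_n\le1/2$, the two risks of any estimator add up to at least $\delta/2$. For squared error they add up to at least $\delta^2/4$.

**Theorem 6.** *Let $m_r$ be the $r$th moment of the holding time law of a renewal process. For each integer $r\ge2$ and all large $n$,*

$$\frac{c\,n^{-1/(r+1)}}{(\log n)^{r+1}}\le\inf_{\hat m}\sup_{\mathscr H}E|\hat m-m_r|\le C\,n^{-1/(r+1)}\log n.$$

*For $r=2$, the minimax risks over $\mathscr H$ and over $\mathscr A$ both lie between $cn^{-1/3}$ and $Cn^{-1/3}$.*

**Proof.** *Lower bounds.* Let $h_0$ be the Legendre polynomial of degree $r$ on $[0,1]$, scaled to have maximum modulus $1/30$ and extended by zero. Take $J=\lceil2\log n\rceil$ and $h(t)=h_0(Jt)$ in (4). Let $H$ be uniform on $\{1,2,3,4\}$ and $p=\epsilon n^{-1/(r+1)}$.

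For a small fixed $\epsilon>0$, Lemmas 2 and 3 give $\Delta_n\le1/2$ for large $n$. The $r$th moments of $(1-p)H+p\nu^\pm$ differ by

$$2pJ^{-r-1}\left|\int_0^1t^rh_0(t)\,dt\right|,$$

and the integral is not zero. This proves the general lower bound.

For $r=2$ take $h=h_0$ instead. By Lemma 2 with $J=1$, and then (3), the laws are $(2,\infty)$-matched. The logarithm disappears.

*Upper bound for $r=2$.* Since $|d_b|\le1$, Lemma 5 with $\ell_0=\lceil n^{1/3}\rceil$ gives $\|v_{\ell_0}-\sigma^2\|_2\le Cn^{-1/3}$ throughout $\mathscr A$. Estimate $m_2$ by $v_{\ell_0}+(Z_n/n)^2$.

*Upper bound for general $r$.* We first build an estimator which works when $p$ is not too small. Put $\ell=\lceil n^{1/(r+1)}\rceil$. Choose $C_0$ so that

$$p\ge C_0(\log n)/\ell \tag{6}$$

implies $\varepsilon(\ell-r)\le n^{-2}$ in Lemma 4. Under (6), the alternate block sums $\eta_2,\eta_4,\dots$ can be coupled with independent copies of the variable $\eta$ of that lemma, outside an event of probability $1/n$. For $j\le r$, the cumulants satisfy

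$$\kappa_j(\eta)=\ell\kappa_j(\tau_1)+\kappa_j(U'-U)+O(1/n).$$

Estimate $\kappa_j(\eta)$ by its unbiased U-statistic. For $j\ge2$ the kernel is a translation invariant homogeneous polynomial of degree $j$, and $E(\eta-E\eta)^{2j}\le C\ell^j$. The variance is therefore $O(\ell^{j+1}/n)$, as it also is for $j=1$. This estimates $\kappa_j(\tau_1)$ with error

$$O(\ell^{(j-1)/2}n^{-1/2})=O(n^{-1/(r+1)}).$$

Truncate these estimates to the bounded ranges of the cumulants, and substitute them into the polynomial which expresses $m_r$. The result $\tilde m$ has risk $O(n^{-1/(r+1)})$ under (6).

To cover small $p$, we confine $\tilde m$ to an interval of length about $p$. Given the past, the phase stays put with probability $1-p$ and otherwise has a bounded density. Hence the conditional mean of $(x_j-x_{j-1})^2$ lies in $[c_1p,p]$ for some $c_1>0$. By Lemma 5 and orthogonality of martingale differences, the distance from $\hat p=|v_1-v_{\ell_0}|$ to $[c_1p,p]$ has mean $O(n^{-1/3})$.

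Next, $Y_j=\tau_j$ whenever $\tau_j$ is an integer. So $\bar m=n^{-1}\sum_{j\le n}Y_j^r$ is within $C_1p$ of $m_r$, apart from an error of mean $O(n^{-1/2})$. Let $\mathcal I$ be the interval with centre $\bar m$ and radius $C_1\hat p/c_1$. Then

$$E\,\mathrm{dist}(m_r,\mathcal I)\le Cn^{-1/3},\qquad E|\mathcal I|\le C(p+n^{-1/3}).$$

The point $\hat m$ of $\mathcal I$ nearest to $\tilde m$ satisfies

$$|\hat m-m_r|\le\mathrm{dist}(m_r,\mathcal I)+\min\{|\mathcal I|,|\tilde m-m_r|\}.$$

Use the second term of the minimum when (6) holds, and the first otherwise. □

We turn to the whole distribution function. Here learning is logarithmic even without integer holding times.

**Theorem 7.** *For the two state process and all large $n$,*

$$\frac c{\log n}\le\inf_{\hat G_0,\hat G_1}\ \sup_{G_0,G_1\in\mathscr D}E\max_{i=0,1}\sup_t|\hat G_i(t)-G_i(t)|\le C\,\frac{\log\log n}{\log n}.$$

*For a renewal process with law in $\mathscr D$, the corresponding risk lies between $c/(\log n)^2$ and the same upper bound.*

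**Proof.** By the theorem of Hobby and Rice (1965), any $d$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $d$ sign changes. So for $0<b\le1$ there is an $h$, equal to $\pm1/30$ on $[0,b]$ and zero elsewhere, which has at most $d$ sign changes and is orthogonal to polynomials of degree less than $d$. It is constant on an interval of length at least $b/(d+1)$. The distribution functions of the laws (4) are then at distance at least

$$b/\{30(d+1)\}. \tag{7}$$

*Lower bound for the renewal process.* Take $J=\lceil2\log n\rceil$, $b=1/J$ and $d=J+1$, and use $\nu^\pm$ as the holding time laws. By Lemma 2, a segment of at most $J$ residual steps has the same law for both signs, whether it starts from phase 0 or from a uniform phase. Thus $\Delta_n\le n(2/5)^J\to0$, and (7) gives the bound.

*Lower bound for two states.* Take $b=1/20$, $d=\lceil\log n\rceil$ and $G_0=\nu^\pm$. For both signs, let $G_1$ be the law of

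$$1+U_0+(U_1+\dots+U_{d+1})/(d+1).$$

Its density $g$ has $d$ continuous derivatives on $\mathbb R$, with $|g^{(j)}|\le(2d+2)^j$ for $0\le j\le d$.

Change the sign at one visit to state 0 at a time. Suppose that the visit is step $j>1$, and condition on $x_{j-2}=x$. The two densities of $(Y_{j-1},Y_j,Y_{j+1},x_{j+1})$ at $(m,m',m'',x')$ differ by $2\int h(s)\Psi(s)\,ds$. With $u(y)=g(m+x-y)$ and $v(y)=g(m''+y-x')$, we have

$$\Psi(s)=\int_s^1u(y)v(y-s)\,dy\ \ \text{ if }m'=1,\qquad\Psi(s)=\int_0^su(y)v(y+1-s)\,dy\ \ \text{ if }m'=2,$$

and $\Psi=0$ otherwise. Differentiating $d$ times produces one integral and $d$ boundary terms, so $|\Psi^{(d)}|\le(d+1)(2d+2)^d$. Since $h$ annihilates the Taylor polynomial of $\Psi$ of degree $d-1$,

$$\left|\int h\Psi\right|\le(d+1)\frac{(2d+2)^db^d}{d!}\le C\,3^{-d}.$$

For $j=1$ the same estimate holds with $\Psi(s)=v(1-s)$.

Later outputs depend on these steps only through $x_{j+1}$. Each change of sign therefore costs at most $C3^{-d}$ in total variation. Hence $\Delta_n\le Cn3^{-d}\to0$, and (7) applies again.

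*Upper bound.* We treat $G_0$. Shifting by one step treats $G_1$, and the renewal process is the case $G_0=G_1$.

Let $K=\lceil\log n\rceil$. Choose an even $\ell$ of order $\log n$ such that $\varepsilon(\ell-K)\le n^{-2}$ in Lemma 4, with $p=1$. Cut the steps into blocks of length $\ell+1$, and retain the third, the fifth, and so on. These all begin in state 0. Outside an event of probability $1/n$, they can be coupled with independent blocks having uniform initial phases.

Let $\zeta$ and $\zeta'$ be the variables of Lemma 4 for the first $\ell$ steps of a block and for the whole block, and put $\Lambda=B(\ell+1)+2$. By Lemma 4 and Hoeffding's inequality, the empirical moments of the output sums estimate $E(\zeta/\Lambda)^j$ and $E(\zeta'/\Lambda)^j$ to within $n^{-1/3}$, for all $j\le K$, with probability $1-O(1/n)$. From a countable weakly dense subset of $\mathscr D^2$, select the first pair $(\hat G_0,\hat G_1)$ which fits all these estimates to within $2n^{-1/3}$. If there is none, select any pair.

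Work on the event just described. For complex $|z|\le1/2$ we have $|Ee^{z\zeta/\Lambda}|\ge1/3$ and

$$\int e^{zt/\Lambda}G_0(dt)=Ee^{z\zeta'/\Lambda}\big/Ee^{z\zeta/\Lambda}.$$

Passing to the selected pair changes the numerator and denominator by $O(n^{-1/3}+1/K!)=O(n^{-1/3})$. By Cauchy's estimate, the $j$th moments of $G_0$ and $\hat G_0$ differ by at most $Cn^{-1/3}j!(2\Lambda)^j$, for every $j$. Their characteristic functions $\varphi$ and $\hat\varphi$ thus satisfy, for every $d$,

$$|\varphi(\omega)-\hat\varphi(\omega)|\le Cn^{-1/3}\sum_{j=1}^d(2\Lambda|\omega|)^j+\frac{2(B|\omega|)^{d+1}}{(d+1)!}.$$

Take $d=\lfloor\log n/(18\log\log n)\rfloor$ and $\Omega=d/(2eB)$, so that $(2\Lambda\Omega)^d\le n^{1/6}$ for large $n$. Esseen's inequality (Feller, 1971, XVI.3) gives

$$\sup_t|\hat G_0(t)-G_0(t)|\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\varphi-\hat\varphi|}{|\omega|}\,d\omega+\frac{24M}{\pi\Omega}\le C\left(dn^{-1/6}+2^{-d}+\frac1d\right).$$

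This is the required bound. □

**Remark 8.** Beta-Stacy laws are discrete, but restricting attention to discrete laws does not avoid the lower bounds. In our examples each $T_j$ is either a sum of integers or, conditionally on the contrary, has a density. For fixed $n$, we may therefore discretize the continuous parts so finely that the law of $(Z_1,\dots,Z_n)$, the moments and the distribution functions change arbitrarily little. The lower bounds of Theorems 6 and 7 thus hold over the finitely supported laws on $[1,4]$.

## 5. An example and concluding remarks

### 5.1. An urn with seven colors

Minimax bounds leave open whether the difficult laws matter under a fixed prior. The following example shows that they can.

Let $\alpha$ be concentrated on $\{1,\frac32,2,\frac52,3,\frac72,4\}$, with positive mass at each point, and let $\beta(t)=\alpha(t,\infty)$. By Remark 3 of Muliere et al. (2003), the reinforced renewal process is a Pólya sequence, directed by a Dirichlet vector $G$. Given the exact holding times, the predictive probability of $5/2$ estimates $G\{5/2\}$ with mean squared error at most $1/(4n)$. Put $a=\alpha\{\frac32,\frac52,\frac72\}$.

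**Theorem 9.** *Under the law of this reinforced renewal process, for large $n$,*

$$E\Big(P[\tau_{n+1}=\tfrac52\mid Z_1,\dots,Z_n]-G\{\tfrac52\}\Big)^2\ge c\,n^{-(2+a)/3},$$

*where $c$ depends on $\alpha$. In particular, the order $1/n$ is lost whenever $a<1$.*

**Proof.** Let $p=\epsilon n^{-1/3}$. Let $\mathcal G$ be the set of laws $G$ whose three half-integer masses lie in $[0.16p,0.18p]$ and whose four integer masses are at least $1/5$. Pair $G\in\mathcal G$ with

$$G'=G+\tfrac p{50}(2\delta_{5/2}-\delta_2-\delta_3).$$

Let $\nu$ give mass $G\{t\}/p$ to each half-integer $t$, and divide its remaining mass equally between 2 and 3. Then $G=(1-p)H+p\nu$ and $G'=(1-p)H+p\nu'$, where $\nu'=\nu+(G'-G)/p$. The common law $H$ on $\{1,2,3,4\}$ has masses at least $1/8$ for large $n$.

Take $\Gamma=\{0,1/2\}$. Both $\nu$ and $\nu'$ give mass at least $3/20$ to each of $\frac32,2,\frac52,3,\frac72$, so they are regenerative. They have the same values of

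$$\Pi P_m1=\nu\{m\}+\tfrac12\nu\{m-\tfrac12\}+\tfrac12\nu\{m+\tfrac12\}.$$

By (3) and Lemma 3, $\Delta_n\le1/2$ throughout $\mathcal G$ if $\epsilon$ is small and $n$ is large. The squared error risks of any estimator at $G$ and $G'$ therefore add up to at least $cp^2$.

The set $\mathcal G$ has volume at least $cp^3$ in the simplex. The map $G\mapsto G'$ is a translation, and the Dirichlet density is at least $cp^{a-3}$ on $\mathcal G$ and on its image. Integration gives a Bayes risk of at least $cp^{2+a}$. □

### 5.2. Concluding remarks

Three gaps remain. The bounds of Theorem 6 for $r\ge3$ differ by logarithmic factors, and the two state bounds of Theorem 7 by $\log\log n$. For $r\ge3$ our upper bound is proved over $\mathscr H$ only, so the rate over $\mathscr A$ may be slower still. For the distribution function of a renewal process, we have only placed the exponent of $1/\log n$ between 1 and 2.

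None of these gaps affects the main conclusion. Under the conditions of Theorem 1, the grid carries enough information to learn the kernel in the limit. But no modification of the urns can recover from it the uniform accuracy which they achieve with exact holding times.
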